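# Counting and Sampling the Solutions of the Budget Constrained k-Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The budgeted k-median problem asks for $k$ facilities in a finite metric space with total service cost at most $B$ and service radius at most $\alpha$. Known algorithms find one approximate solution. We study the set of all solutions.

For all fixed $\delta\in(0,2]$ and $\epsilon>0$, we construct in polynomial time a family of $k$-sets that contains every solution. Each member has radius at most $(3+\delta)\alpha$ and cost at most $(9+2\delta+8/\delta+\epsilon)B$. The family can be sampled uniformly, and its size can be estimated to any relative accuracy. Without a radius budget, the cost factor is $9.3$. Unless NP = RP, no radius factor below 3 is possible for counting or sampling. This holds even when facilities and clients coincide, where a single k-center solution can be found with factor 2.

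The main tool is a constant-distortion replacement for tree embeddings. We compute polynomially many tree-structured cost functions whose minimum is within a factor $9.29$ of the k-median cost on every nonempty set of facilities.

## 1 Introduction

The k-median problem minimizes the total distance from the clients to the open facilities, and the k-center problem minimizes the largest distance. Pandit, Garg and Khandekar [1] combined the two by placing a budget on the largest distance. Their algorithm first covers the clients by regions. Every solution within the budget opens a facility in each region, and every set that does so is nearly within the budget. The regions therefore describe *all* solutions of the min-max constraint at once. Their paper ends by pointing to the structure of local minima as the interest of the approach.

We ask whether the whole set of good solutions has such a description when the median cost is bounded too. A description would tell us how many good solutions there are, and would let us draw one without bias.

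Moving from one solution by swaps does not achieve this. For example, take the vertices of $K_{k,k}$ as facilities, put a client on each edge at distance 1 from both ends, and use shortest paths. The two sides of the graph are the only $k$-sets with radius below 3, and they are $k$ swaps apart.

Let $F$ be a set of $n$ facilities and $C$ a set of clients in a metric space with rational distances. The case $F=C$ of [1] is included. For nonempty $S\subseteq F$, write

$$\mathrm{cost}(S)=\sum_{j\in C}d(j,S),\qquad \mathrm{rad}(S)=\max_{j\in C}d(j,S).$$

Let $\mathcal S(\alpha,B)$ be the family of $k$-sets with $\mathrm{rad}(S)\le\alpha$ and $\mathrm{cost}(S)\le B$. It is NP-hard to decide whether this family is empty, so we relax both budgets by factors $c_1$ and $c_2$.

- **Input:** $F$, $C$, an integer $1\le k\le n$, and positive rationals $\alpha$ and $B$.
- **Output:** A description of a family $\mathcal F$ with $\mathcal S(\alpha,B)\subseteq\mathcal F\subseteq\mathcal S(c_1\alpha,c_2B)$.
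- **Requirement:** $\mathcal F$ can be sampled uniformly and counted approximately in polynomial time.

The samples are uniform on $\mathcal F$, so every true solution is as likely as any other outcome. The count lies between the numbers of true and relaxed solutions, up to the chosen relative error.

We solve this problem with $c_1=3+\delta$ and $c_2=O(1/\delta)$ for every fixed $\delta\in(0,2]$ (Theorem 5.3). Unless NP = RP, it cannot be solved with $c_1<3$, whatever $c_2$ is, even for $F=C$ (Theorem 5.4). Thus 3 is the threshold for the radius factor. We do not claim that our cost factors are optimal.

The solution rests on a structural theorem. A *tree cost* charges a fixed amount for each set of a laminar family in which no facility is open. We compute $O(|C||F|)$ tree costs such that each dominates the median cost, and a fixed convex combination of them is at most $9.29$ times the median cost (Theorem 5.2). Embedding the metric into trees loses a logarithmic factor. We avoid that loss by moving the demand at random, in a way that preserves it in expectation.

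Section 2 discusses earlier work. Section 3 covers the clients at all distance scales, and Section 4 gives the algorithm. Section 5 proves the guarantees and the lower bound. Section 6 treats outliers, other costs, side constraints and incremental medians. Section 7 concludes.

## 2 Related Work

The algorithm of [1] has radius factor 21 and cost factor 13. Alamdari and Shmoys [2] obtained 4 and 8. Chi, Guo and Jia [3] obtained 7 and $3+\epsilon$ by local search. For individually fair radii, Vakilian and Yalçıner [4] obtained 3 and $7.081+\epsilon$. Dabas, Khuller and Maiti [5] showed that 3 is the radius threshold for facility location. For plain k-median, a recent preprint [6] gives the ratio $1+2/e+\epsilon$, matching the hardness bound of [7].

All these algorithms return one solution, and we do not improve their ratios for that task. We know of no earlier constant-factor guarantee for counting or sampling k-median solutions in general metrics.

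The standard reduction to trees is probabilistic embedding [8, 9]. Its logarithmic distortion is optimal if all distances must be preserved. Charikar et al. [10] showed how to use only polynomially many trees. Our theorem has the same form, but it concerns the objective for a given set of clients, and its distortion is constant.

Several of our ingredients come from earlier work.

- Disjoint balls go back to Hochbaum and Shmoys [11]. Collecting the weight of nearby clients on such balls is central to work on outliers [12, 13, 14].
- Laminar families and randomly shifted radii are used in the LP roundings of [15, 16].
- Our random choice of balls is a weighted form of the pivot rule of Ailon, Charikar and Newman [17]. The rounding of Byrka et al. [18] uses a related balance between opened and removed facility mass.
- The counting step uses rounded dynamic programming, as in Dyer [19], and the union estimator of Karp and Luby [20].
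- The layers in our lower bound follow the idea used by Chuzhoy et al. [21] for k-center with costs.

The key observation here is that the pivot rule preserves the weight of each individual ball in expectation. This remains true when the chosen balls are enlarged to fit into one tree across all scales.

## 3 Covering the clients

We write $[P]$ for the indicator of a statement $P$. A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 3.1.** A *tree cost* is a function

$$\ell(S)=W_0+\sum_{U\in\mathcal L}W_U\,[S\cap U=\emptyset],$$

where $\mathcal L$ is a laminar family of nonempty subsets of $F$, and $W_0$ and all $W_U$ are nonnegative rationals.

**Definition 3.2.** A *demand* $a$ consists of a client $j_a$, a radius $\rho_a\ge0$ and a weight $w_a>0$. Its *ball* is $B_a=\{i\in F:d(i,j_a)\le\rho_a\}$, which must be nonempty.

Fix a nonempty set $A$ of demands. Fix also *levels* $0\le r_1<\dots<r_L$, with $r_L$ at least every radius. The level of $a$ is the least $t$ with $\rho_a\le r_t$. Put

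$$D_0=0,\qquad D_t=2r_t+2D_{t-1}.$$

For a demand $a$ of level $t$, put $\rho_a^+=\rho_a+D_t$. Define

$$\mathrm{miss}(S)=\sum_{a\in A}w_a[d(j_a,S)>\rho_a],\qquad 
\mathrm{miss}^+(S)=\sum_{a\in A}w_a[d(j_a,S)>\rho_a^+].$$

The following procedure builds a tree cost from the lowest level upwards. It maintains a weight vector $x\in\mathbb R^A$.

**Procedure Cover-By-Pivots**

1. Let $\mathcal P_0$ be the partition of $F$ into singletons. Set $x=w$. All demands are unmarked.
2. For $t=1,\dots,L$:
   - **A.** For each demand $a$ of level $t$, let its *region* $U_a$ be the union of the blocks of $\mathcal P_{t-1}$ that meet $B_a$. Two demands of level $t$ are *neighbors* if their regions intersect. Each demand is its own neighbor.
   - **B.** While level $t$ has unmarked demands, choose one, $p$, with probability proportional to $w_p$. Call it a *pivot*. Let $N(p)$ be its unmarked neighbors. Set $x_p=w(N(p))$, and set $x_a=0$ for the other $a\in N(p)$. Mark all of $N(p)$ and assign it to $p$.
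   - **C.** Obtain $\mathcal P_t$ from $\mathcal P_{t-1}$ by merging the region of each pivot of level $t$ into one block.
3. Output $\ell(S)=\sum_{\text{pivots }p}x_p\,[S\cap U_p=\emptyset]$.

**End Procedure**

**Lemma 3.1.** *For every sequence of choices, $\ell$ is a tree cost and $\ell(S)\ge\mathrm{miss}^+(S)$ for all nonempty $S$.*

*Proof.* A later pivot of a level is not a neighbor of an earlier one, since it would have been marked. The pivot regions of one level are therefore disjoint, and Step C is well defined. Each partition coarsens the previous one, and each pivot region is a block of one of them. So the pivot regions form a laminar family.

By induction, every block of $\mathcal P_t$ has diameter at most $D_t$. Indeed, each point of a pivot region $U_p$ is within $D_{t-1}$ of a point of $B_p$, and $B_p$ has diameter at most $2r_t$. The other blocks are unchanged.

Suppose a demand $a$ of level $t$ is assigned to $p$. Then $U_a$ and $U_p$ share a block of $\mathcal P_{t-1}$. That block meets $B_a$, so $U_p$ meets $B_a$. Hence all of $U_p$ lies within distance $\rho_a+D_t$ of $j_a$.

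Consequently, if $d(j_a,S)>\rho_a^+$, then $S$ misses $U_p$. Since $x_p$ is the total weight assigned to $p$, summing over $a$ proves the inequality. ∎

**Lemma 3.2.** *Given all earlier choices, a pivot step leaves $x$ unchanged in expectation.*

*Proof.* Only the unmarked demands of the current level can change. Let $\Omega$ be their total weight, and let $a$ be one of them. Before the step, $x_a=w_a$. Write $N(a)$ for the unmarked neighbors of $a$.

The neighbor relation is symmetric, so $a$ gets marked exactly when the pivot lies in $N(a)$. If $a$ is itself the pivot, $x_a$ becomes $w(N(a))$. If another member of $N(a)$ is the pivot, $x_a$ becomes 0. The new value therefore has expectation

$$\frac{w_a}{\Omega}\,w(N(a))+\Big(1-\frac{w(N(a))}{\Omega}\Big)w_a=w_a.\qquad∎$$

We can now remove the randomness.

**Theorem 3.3.** *One can compute in deterministic polynomial time tree costs $\ell_1,\dots,\ell_M$, with $M\le|A|$, and probabilities $\theta_1,\dots,\theta_M$, such that for every nonempty $S\subseteq F$,*

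$$\mathrm{miss}^+(S)\le\ell_i(S)\ \text{ for all } i,\qquad\text{and}\qquad\sum_i\theta_i\ell_i(S)\le\mathrm{miss}(S).$$

*Proof.* We keep a list of partial runs of the procedure, such that $w$ lies in the convex hull of their vectors $x^i$. The list starts with the empty run.

In one round, replace each unfinished run by all its continuations by one pivot step. By Lemma 3.2, $w$ remains in the convex hull. Compute a basic feasible solution of

$$\sum_i\theta_ix^i=w,\qquad\theta\ge0,$$

and keep only the runs with $\theta_i>0$. There are at most $|A|$ of them. Every $x^i$ has the same coordinate sum as $w$, so $\sum_i\theta_i=1$.

Each linear program has at most $|A|^2$ columns, whose entries are subset sums of $w$. After $|A|$ rounds, all runs are finished. The running time is thus polynomial.

The first inequality is Lemma 3.1. For the second, recall that $B_p\subseteq U_p$ in every run. Hence

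$$\sum_i\theta_i\ell_i(S)\le\sum_i\theta_i\sum_{a\in A}x^i_a[S\cap B_a=\emptyset]=\mathrm{miss}(S).\qquad∎$$

## 4 Counting and Sampling Algorithm

We call a family $\mathcal F$ of $k$-sets *accessible* if its description allows the following.

- Membership and emptiness can be tested in polynomial time.
- If $\mathcal F\ne\emptyset$, an exactly uniform member can be drawn in expected polynomial time.
- $|\mathcal F|$ can be estimated within a factor $1\pm\epsilon'$, with probability at least $1-\zeta$, in expected time polynomial in the input size, $1/\epsilon'$ and $\log(1/\zeta)$.

Our algorithm has the following outline.

**Begin Count-And-Sample**

1. Express the objective and the radius budget as demands (Lemma 5.1).
2. Compute the tree costs of Theorem 3.3.
3. For each tree cost, round its weights and count the $k$-sets that meet the budget.
4. Output the union of these families.

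**End**

The next lemma carries out Steps 3 and 4.

**Lemma 4.1.** *Given tree costs $\ell_1,\dots,\ell_M$ and rationals $B,\epsilon>0$, one can construct, in deterministic time polynomial in the input size and $1/\epsilon$, an accessible family $\mathcal F$ of $k$-sets with*

$$\{S:\min_i\ell_i(S)\le B\}\subseteq\mathcal F\subseteq\{S:\min_i\ell_i(S)\le(1+\epsilon)B\},$$

*where $S$ ranges over $k$-sets. If the tree costs have integer coefficients and $B\ge0$ is a polynomially bounded integer, one can take $\epsilon=0$.*

*Proof.* First consider one tree cost $\ell_i$. By adding sets of weight zero, assume that its laminar family is a binary tree with root $F$ and singleton leaves. It then has $2n-1$ sets. Put

$$\eta=\frac{\epsilon B}{2n},\qquad \overline W_U=\lfloor W_U/\eta\rfloor,\qquad K=\lfloor(B-W_0)/\eta\rfloor\le 2n/\epsilon.$$

Let $\mathcal F_i$ consist of the $k$-sets with $\sum_U\overline W_U[S\cap U=\emptyset]\le K$.

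If $\ell_i(S)\le B$, then $S\in\mathcal F_i$. If $S\in\mathcal F_i$, then $\ell_i(S)\le W_0+\eta(K+2n-1)\le(1+\epsilon)B$. In the integer case, use $\eta=1$ instead, and nothing is lost.

For $0\le s\le k$ and $0\le v\le K$, let $T_U(s,v)$ count the $s$-element sets $X\subseteq U$ with

$$\sum_{U'\subseteq U}\overline W_{U'}[X\cap U'=\emptyset]=v,$$

where $U'$ ranges over the tree. These numbers are immediate at the leaves. If $U$ has children $U_1$ and $U_2$, then

$$T_U(s,v)=\sum T_{U_1}(s_1,v_1)\,T_{U_2}(s_2,v_2).$$

The sum is over $s_1+s_2=s$ and $v_1+v_2+\overline W_U[s=0]=v$.

All entries are at most $2^n$, so we obtain $|\mathcal F_i|=\sum_{v\le K}T_F(k,v)$ exactly. To draw a uniform member of $\mathcal F_i$, choose $v$ in proportion to $T_F(k,v)$. Then descend the tree, choosing each term in proportion to its value.

Let $\mathcal F=\bigcup_i\mathcal F_i$. Membership and emptiness are easy to test. For a nonempty union we use the method of [20]. One trial chooses $i$ in proportion to $|\mathcal F_i|$ and draws a uniform $S\in\mathcal F_i$. It accepts if $i$ is the least index with $S\in\mathcal F_i$.

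Each member of $\mathcal F$ is accepted with probability $1/\sum_i|\mathcal F_i|$. So accepted samples are uniform, and a trial succeeds with probability $|\mathcal F|/\sum_i|\mathcal F_i|\ge1/M$. By a Chernoff bound, $O(M\epsilon'^{-2}\log(2/\zeta))$ trials estimate this probability, and hence $|\mathcal F|$, as required. ∎

## 5 Analysis

We first pass from demands to service costs. Fix a rational $b>2$ and a *grid* $\{\tau b^e:e\in\mathbb Z\}$, where $\tau>0$ is rational. For $\rho>0$, let $\langle\rho\rangle$ be the least grid point that is at least $\rho$, and let $\langle0\rangle=0$. Define

$$\sigma(\rho)=\rho+\frac{2b}{b-2}\langle\rho\rangle.$$

The function $\sigma$ is nondecreasing, and

$$\rho\le\sigma(\rho)\le\Big(1+\frac{2b^2}{b-2}\Big)\rho.\tag{1}$$

**Lemma 5.1.** *Let each client $j$ have a nondecreasing function $\phi_j:[0,\infty)\to[0,\infty)$, with given rational values at its distances to the facilities. One can compute in deterministic polynomial time at most $|C||F|$ tree costs $\ell_i$ and probabilities $\theta_i$ such that, for every nonempty $S$:*

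1. *There are numbers $\lambda_j\ge0$ with $\sigma(\lambda_j)\ge d(j,S)$ and $\sum_j\phi_j(\lambda_j)\le\ell_i(S)$ for all $i$.*
2. *$\sum_i\theta_i\ell_i(S)\le\sum_j\phi_j(d(j,S))$.*

*Proof.* Let $\rho_{j,1}<\dots<\rho_{j,m_j}$ be the distinct distances from $j$ to the facilities. For each $l<m_j$, create a demand with client $j$, radius $\rho_{j,l}$ and weight $\phi_j(\rho_{j,l+1})-\phi_j(\rho_{j,l})$. Omit it if the weight is zero. With $W_0=\sum_j\phi_j(\rho_{j,1})$, telescoping gives

$$\sum_j\phi_j(d(j,S))=W_0+\mathrm{miss}(S).$$

Take as levels the values $\langle\rho_a\rangle$ that occur. Consecutive positive levels differ by a factor of at least $b$, so

$$D_t=\sum_{u\le t}2^{t-u+1}r_u\le2r_t\sum_{h\ge0}(2/b)^h=\frac{2b}{b-2}\,r_t.$$

Thus $\rho_a^+\le\sigma(\rho_a)$ for every demand. Apply Theorem 3.3 and add $W_0$ to each tree cost. If there are no demands, use the single constant function $W_0$. This gives Property 2.

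For Property 1, let $\lambda_j$ be the least $\rho_{j,l}$ with $\sigma(\rho_{j,l})\ge d(j,S)$. It exists because $\rho_{j,m_j}\ge d(j,S)$. Every demand of $j$ with a smaller radius is counted in $\mathrm{miss}^+(S)$. The weights of these demands add up to $\phi_j(\lambda_j)-\phi_j(\rho_{j,1})$. Therefore

$$\sum_j\phi_j(\lambda_j)\le W_0+\mathrm{miss}^+(S)\le\ell_i(S).\qquad∎$$

**Theorem 5.2 (Tree cover).** *One can compute in deterministic polynomial time $O(|C||F|)$ tree costs $\ell_i$ and probabilities $\theta_i$ such that, for every nonempty $S\subseteq F$,*

$$\mathrm{cost}(S)\le\min_i\ell_i(S)\le\sum_i\theta_i\ell_i(S)\le9.29\,\mathrm{cost}(S).$$

*Proof.* Let $g=1.001$, $m=1610$ and $b=g^m$. Then $4<b<5$. For each $u\in\{0,\dots,m-1\}$, use the grid with $\tau=g^u$, and call its function $\sigma_u$. Apply Lemma 5.1 with $\phi_j=\sigma_u$ for all $j$. Combine the $m$ lists, each with weight $1/m$.

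Property 1 shows that every tree cost is at least $\mathrm{cost}(S)$. By Property 2, it remains to bound the average of $\sigma_u(\rho)$ over $u$, for $\rho>0$.

Choose the integer $e$ with $g^{e-1}<\rho\le g^e$. As $u$ varies, $\langle\rho\rangle$ takes each of the values $g^e,\dots,g^{e+m-1}$ once. Hence

$$\frac1m\sum_u\sigma_u(\rho)\le\rho\Big(1+\frac{2b(b-1)}{b-2}\cdot\frac{g}{m(g-1)}\Big)\le\rho\Big(1+\frac{40}{3}\cdot\frac{1.001}{1.61}\Big)<9.29\,\rho.$$

The second inequality holds because $2b(b-1)/(b-2)$ is increasing on $[4,5]$. ∎

**Theorem 5.3 (Counting and sampling).** *Fix rationals $\delta\in(0,2]$ and $\epsilon>0$. One can construct in deterministic polynomial time an accessible family $\mathcal F$ with*

$$\mathcal S(\alpha,B)\subseteq\mathcal F\subseteq\mathcal S\big((3+\delta)\alpha,\ (9+2\delta+8/\delta+\epsilon)B\big).$$

*Without a radius budget, one can construct an accessible family with $\mathcal S(\infty,B)\subseteq\mathcal F\subseteq\mathcal S(\infty,9.3B)$.*

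*Proof.* Take $b=2+4/\delta$ and $\tau=\alpha$. Since $\alpha$ is a grid point, $\sigma(\alpha)=(3+\delta)\alpha$. By (1), $\sigma(\rho)\le c\rho$, where $c=9+2\delta+8/\delta$.

Put $B'=(1+\epsilon/c)B$ and

$$\phi_j(\rho)=\rho+(B'+1)[\rho>\alpha].$$

Apply Lemma 5.1. Then apply Lemma 4.1 with budget $B$ and accuracy $\epsilon/c$.

Let $S\in\mathcal S(\alpha,B)$. Then $\sum_j\phi_j(d(j,S))\le B$. By Property 2, some $\ell_i(S)$ is at most $B$, so $S\in\mathcal F$.

Conversely, let $S\in\mathcal F$. Then some $\ell_i(S)$ is at most $B'$. By Property 1, $\sum_j\phi_j(\lambda_j)\le B'$. This forces $\lambda_j\le\alpha$ for every $j$, and $\sum_j\lambda_j\le B'$. Therefore

$$\mathrm{rad}(S)\le\sigma(\alpha)=(3+\delta)\alpha,\qquad \mathrm{cost}(S)\le\sum_j\sigma(\lambda_j)\le cB'=(c+\epsilon)B.$$

For the last statement, apply Lemma 4.1 to the tree costs of Theorem 5.2, with budget $9.29B$ and accuracy $0.001$. ∎

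We next show that the radius factor 3 cannot be lowered. For $F=C$, one solution of radius $2\alpha$ can be found whenever one of radius $\alpha$ exists [11]. So the following theorem separates counting from search.

We use two known facts. In both, a polynomial-time reduction maps satisfiable formulas to the first case and unsatisfiable formulas to the second.

- **Fact A** [22, 23]. There are constants $\Delta\ge3$ and $0<\gamma<1$ with the following property. Given a graph of maximum degree at most $\Delta$ and an integer $\kappa$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $\kappa$ or at least $(1+\gamma)\kappa$.
- **Fact B** [24]. For every $\eta>0$ there is a constant $q$ with the following property. Given a $q$-uniform hypergraph on $h$ vertices, it is NP-hard to distinguish whether its minimum vertex cover has size at most $\eta h$ or at least $(1-\eta)h$.

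Write $N(\alpha)=|\mathcal S(\alpha,\infty)|$.

**Theorem 5.4 (Lower bound).** *Fix $c<3$. Unless NP = RP, no randomized polynomial-time algorithm does either of the following, even for $F=C$, shortest-path metrics of unweighted graphs, and $\alpha=1$.*

1. *It outputs, with probability at least $2/3$, a number between $2^{-k/3}N(\alpha)$ and $2^{k/3}N(c\alpha)$.*
2. *Whenever $N(\alpha)>0$, it outputs a $k$-set of radius at most $c\alpha$, and no set has probability above $2^{k/3}/N(\alpha)$.*

*Proof.* Put $\eta=\gamma/(4\Delta)$. From one formula, construct both $(G,\kappa)$ as in Fact A and a hypergraph $H$ as in Fact B.

Let $G$ have $m$ edges and no isolated vertices. We may assume $m/\Delta\le\kappa\le|V(G)|$, since the other cases are trivial. By taking disjoint copies of $H$, we may assume $h\ge1/\eta$. Let $Q=mh$.

*Construction.* Take $h$ copies of $G$ and $m$ copies of $H$. The copies of $G$ have $Q$ edges in total, and the copies of $H$ have $Q$ vertices. Identify these two sets by any bijection. Form a base graph with four layers.

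- $V_0$ consists of the hyperedges of the copies of $H$.
- $V_1$ is the identified set of size $Q$. Each hyperedge is joined to its $q$ members.
- $V_2$ consists of the vertices of the copies of $G$. Each is joined to its incident edges in $V_1$.
- A single hub is joined to all of $V_2$.

Let $n_0$ be the number of base vertices, and put

$$k=h\kappa+\lfloor\eta Q\rfloor+1\le4Q,\qquad \xi=\frac{\eta}{4q},\qquad R=(2n_0)^{\lceil1/\xi\rceil}.$$

Replace each base vertex outside $V_0$ by a clique of $R$ twins, and join twins of adjacent base vertices. The resulting graph is connected and has polynomial size. All its vertices are both clients and facilities.

Call a $k$-set *light* if it has at least $\xi k$ points in $V_0$. Each point of a set is specified by its base vertex and, outside $V_0$, by one of $R$ twins. So the number of light sets is at most

$$n_0^k\,R^{(1-\xi)k}\le2^{-k}R^k.\tag{2}$$

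*Satisfiable formulas.* Choose a minimum vertex cover in every copy of $G$ and of $H$, and choose the hub. These vertices dominate $V_1$, $V_0$ and $V_2$, respectively. There are at most $k$ of them, and we can pad them to exactly $k$ base vertices outside $V_0$. Every choice of one twin for each gives a set of radius at most 1. Hence $N(1)\ge R^k$.

*Unsatisfiable formulas.* Let $S$ be a $k$-set of radius at most 2. Let $s_0,s_1,s_2$ count its points in the layers $V_0,V_1,V_2$. Call a base vertex *chosen* if it or one of its twins lies in $S$.

Let $X\subseteq V_1$ consist of the vertices that are chosen, or are adjacent to a chosen vertex of $V_0\cup V_2$. Each hyperedge is within distance 2 of $S$, so it has a member in $X$. By Fact B, $|X|\ge(1-\eta)Q$.

Let $Y\subseteq V_1$ consist of the vertices with no chosen neighbor in $V_2$. At most $\eta Q$ of them lie outside $X$, and at most $s_1+qs_0$ lie in $X$. Thus

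$$|Y|\le\eta Q+s_1+qs_0.$$

The chosen vertices of $V_2$, together with one endpoint of each edge in $Y$, cover all copies of $G$. By Fact A,

$$(1+\gamma)h\kappa\le s_2+|Y|\le k+\eta Q+qs_0\le h\kappa+2\eta Q+1+qs_0.$$

Since $\gamma h\kappa\ge\gamma Q/\Delta=4\eta Q$ and $\eta Q\ge1$, we get $qs_0\ge\eta Q$. Hence $s_0\ge\xi k$, and $S$ is light. Distances are integers, so (2) gives $N(c)\le N(2)\le2^{-k}R^k$.

*Conclusion.* An algorithm of the first kind returns at least $2^{-k/3}R^k$ for satisfiable formulas, and at most $2^{-2k/3}R^k$ for unsatisfiable ones, each with probability at least $2/3$. This gives NP $\subseteq$ BPP, and hence NP = RP.

For a satisfiable formula, an algorithm of the second kind returns a light set with probability at most $2^{-2k/3}<1/2$, by (2) and $k\ge2$. Otherwise it returns a set of radius at most 2 that is not light. Such a set can be checked, and it certifies satisfiability. Again NP = RP. ∎

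In these instances, every set of radius at most 1 has cost at most $|C|$. Taking $B=|C|$ shows that no cost factor, however large, permits a radius factor below 3 in Theorem 5.3.

## 6 Extensions

With a single distance scale, the factor 3 is attained exactly. Let $\mathcal O(\alpha,z)$ be the family of $k$-sets that leave at most $z$ clients farther than $\alpha$.

**Theorem 6.1.** *For every integer $0\le z\le|C|$, one can construct in deterministic polynomial time an accessible family with $\mathcal O(\alpha,z)\subseteq\mathcal F\subseteq\mathcal O(3\alpha,z)$.*

*Proof.* Give each client that has a facility within $\alpha$ one demand, of radius $\alpha$ and weight 1. Count the remaining clients in the constant term $W_0$. Use the single level $r_1=\alpha$, so that $\rho_a^+=3\alpha$. The tree costs of Theorem 3.3 have integer coefficients. Apply the integer case of Lemma 4.1 with budget $z$. ∎

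By Theorem 5.4 with $z=0$, this factor is optimal unless NP = RP.

The next theorem covers k-means, penalties and individual radius budgets.

**Theorem 6.2.** *Let the functions $\phi_j$ be as in Lemma 5.1, and fix $\epsilon>0$. One can construct in deterministic polynomial time an accessible family that contains every $k$-set with $\sum_j\phi_j(d(j,S))\le B$, and whose members all satisfy $\sum_j\phi_j(d(j,S)/17)\le(1+\epsilon)B$.*

*Proof.* For $b=4$, inequality (1) gives $\sigma(\rho)\le17\rho$. So $\lambda_j\ge d(j,S)/17$ in Lemma 5.1. Apply Lemma 4.1. ∎

The tree costs of Theorem 5.2 do not depend on $k$, or on any other restriction on the open facilities. This gives a general reduction.

**Theorem 6.3.** *Let $\mathcal I$ be any family of nonempty subsets of $F$, and let $f$ be any nonnegative opening-cost function that can be evaluated in polynomial time. Suppose $f+\ell$ can be minimized over $\mathcal I$ within a factor $\beta$ in polynomial time, for every tree cost $\ell$. Then $f+\mathrm{cost}$ can be minimized over $\mathcal I$ within a factor $9.29\beta$ in polynomial time.*

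*Proof.* Run the given algorithm on each $\ell_i$ of Theorem 5.2, and return the best result. Let $O$ be optimal, and choose $i$ with $\ell_i(O)\le9.29\,\mathrm{cost}(O)$. The set $S$ found for this $i$ satisfies

$$f(S)+\mathrm{cost}(S)\le f(S)+\ell_i(S)\le\beta\big(f(O)+\ell_i(O)\big)\le9.29\beta\big(f(O)+\mathrm{cost}(O)\big).\qquad∎$$

Finally, consider the incremental median problem of Mettu and Plaxton [25]. It asks for one ordering of the facilities whose prefixes are good for all $k$. The best randomized polynomial-time ratio that we know of is $2e$ times the offline ratio [26, 27]. With [6], this is $2e+4+\epsilon>9.43$. The tree cover gives a slightly smaller ratio without using any k-median algorithm.

**Theorem 6.4.** *One can draw in expected polynomial time an ordering of $F$ such that, for every $k$, its first $k$ facilities have expected cost at most $9.29$ times the optimal k-median cost.*

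*Proof.* Choose $\ell=\ell_i$ from Theorem 5.2 with probability $\theta_i$. Repeatedly append the facility that decreases $\ell$ the most. It suffices to show that each prefix minimizes $\ell$ among sets of its size, since Theorem 5.2 then gives the bound. This property of the greedy rule on trees is known [28], and we include the short proof.

Fix $k$. Suppose a prefix $S$, with $|S|<k$, is contained in a $k$-set $O$ that minimizes $\ell$. Suppose the next facility $s$ is not in $O$. Let $U^*$ be the smallest set in $\mathcal L\cup\{F\}$ that contains $s$ and meets $O\setminus S$. Choose $o\in U^*\cap(O\setminus S)$.

Among the sets of $\mathcal L$ missed by $S$, let $G_s$ be the weight of those containing $s$ but not $o$. Let $G_o$ be the weight of those containing $o$ but not $s$. The greedy choice gives $G_s\ge G_o$.

Every set counted in $G_s$ lies properly inside $U^*$, so it misses $O$. Every set that meets $O$ but misses $O-o+s$ is counted in $G_o$. Thus

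$$\ell(O-o+s)\le\ell(O)-G_s+G_o\le\ell(O).$$

So $S+s$ is also contained in a minimizing $k$-set, and induction completes the proof. ∎

## 7 Conclusions and Open Problems

The regions of [1] describe all solutions of a radius constraint. Choosing regions by random pivots at every scale extends this description to the median cost. Up to constant factors in the two budgets, the solutions form a union of polynomially many families defined on trees. This union can be counted and sampled, and the threshold for the radius factor is 3.

Two questions remain open.

1. What is the best cost factor for counting without a radius budget? With specified facilities, it lies between the optimization threshold $1+2/e$ and our bound of $9.3$.
2. Can radius factor exactly 3 be combined with a constant cost factor? Our cost factor grows like $8/\delta$ at radius factor $3+\delta$.
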